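# Exact Prediction Uncertainty Intervals in Learning with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

When a training set has missing entries, each way of filling them gives a different model and a different prediction. Interval-based methods enclose all these predictions, but the enclosures can be much wider than the true range. In this paper, we determine when the true range can be computed. The answer depends on the *missingness graph*, which joins an instance to a feature when the corresponding entry is missing.

For convex learners and unrestricted missing values, we describe the set of possible models, up to closure, by one balance equation per connected component. For least squares with a connected graph, this gives the exact prediction interval in closed form from two fits: one without the incomplete instances and one without the incomplete features.

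We then classify all hereditary classes of missingness patterns for ridge regression, the support vector machine (SVM) and logistic regression. For ridge regression with unrestricted values, the problem is polynomial-time solvable if the number of components is bounded. Otherwise it is complete for the existential theory of the reals. With bounded intervals, it is NP-hard unless the number of missing entries is bounded. For the two classifiers, a single missing entry makes even exponentially loose approximation NP-hard.

## 1 Introduction

This paper concerns the range of predictions that a linear model can make when part of its training input is unknown.

There are three familiar treatments of missing values [2]. One can delete the incomplete instances, delete the incomplete features, or impute. Multiple imputation (MI) also reports an uncertainty, but the report depends on a probabilistic model that the observed data usually cannot verify.

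Hanada, Takada, Sakuma and Takeuchi [1] proposed a target that needs no such model. Each missing entry ranges over an interval, and one asks for the smallest and largest prediction over all completed training sets. Since this involves infinitely many training problems, their IPUB method replaces the set of possible models by a sphere derived from a duality gap. The resulting bounds are always valid. It remained unclear when the exact interval, or an interval provably close to it, can be computed.

In this paper, we answer the question of exact computation for the three learners named in [1], with the $L_2$ penalty. We call a missing entry *free* if it may take any real value, and *bounded* if it lies in a given compact interval.

Our first result is that, for least squares, the two deletion methods determine what any imputation can do. Let $\hat y$, $S$ and $h$ denote the prediction, the penalized residual sum of squares and the leverage of the test input. Use the subscript $\mathrm R$ after deleting the incomplete rows, and $\mathrm C$ after deleting the incomplete columns. Every imputation gives a prediction in

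$$\frac{\hat y_{\mathrm R}+\hat y_{\mathrm C}}2\ \pm\ \frac12\sqrt{(S_{\mathrm C}-S_{\mathrm R})(h_{\mathrm R}-h_{\mathrm C})}.$$

If the entries are free and the missingness graph is connected, both endpoints are exact for every dataset and every test input. This covers a single incomplete feature, a missing block and monotone dropout.

Our second result is the classification in Table 1. Here $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible to deciding whether polynomial equations have a real solution.

**Table 1.** Complexity of the exact interval over a class of patterns closed under deleting rows and columns (Theorem 6).

| Learner | Entries | Polynomial-time classes | All other classes |
|---|---|---|---|
| Ridge | free | boundedly many components | $\exists\mathbb R$-complete and inapproximable |
| Ridge | bounded | boundedly many missing entries | NP-hard |
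| SVM, logistic | either | none | NP-hard and inapproximable |

### 1.1 Related works and our contributions

Exact algorithms are known for nearest-neighbor classifiers [3] and for linear regression with uncertain labels [4, 5], where the prediction is linear in the unknowns. For uncertain inputs, IPUB [1] and the zonotope method of Zhu et al. [6] give outer bounds. Dunias [7] studies the set of least-squares solutions for compact intervals, and Li [8] certifies ridge retraining regret by global search. In econometrics, sharp population-level sets are characterized by infinite families of support-function inequalities [9, 10].

The closest work on free entries is by Zhen et al. [11], who decide whether one model is optimal for all completions. The closest hardness result is by Černý, Antoch and Hladík [12], who show that basic questions about unpenalized least squares with interval data are intractable unless $\mathrm P=\mathrm{NP}$.

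Our contributions are a description of the whole model set for free entries, the closed form, the exact complexity class of the ridge problem, and the classification. To our knowledge, these are new.

Several ingredients have precedents:

- Our ellipsoid resembles Leamer's extreme-bounds ellipsoid [13], which ranges over linear restrictions on a complete dataset.
- Hladík [14] eliminates the unknown entries of symmetric interval systems by a family of nonlinear inequalities.
- In wireless communication, Nerini et al. [15] show that a tree of tunable lossless links can match a fully connected network. Lemma 2 reflects the same phenomenon.
- Encoding many bits in one parameter of a hierarchically weighted convex program is an idea used by Sugishita and Carvalho [16] for bilevel linear programs. Theorem 5 carries it to unconstrained hinge and logistic training.
- Lemma 3 adapts the interval-variance reduction of [17], and Theorem 4(ii) uses the cut matrix of [18].

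**Notations.** We write $[k]=\{1,\dots,k\}$ and $[t]_+=\max\{t,0\}$. The Euclidean or spectral norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and closure is $\operatorname{cl}$. A convex function $\phi$ has conjugate $\phi^*$ and subdifferential $\partial\phi$.

## 2 Problem Setup and Technical Preliminaries

This section defines the problem and states the known results that we use.

### 2.1 Problem Setup

For $X\in\mathbb R^{n\times d}$ with rows $x_{i\cdot}$, columns $x_{\cdot j}$ and labels $y\in\mathbb R^n$, let $w(X)$ minimize

$$P_X(w)=\sum_{i\in[n]}\ell_i(x_{i\cdot}^\top w)+\rho(w).$$

Each $\ell_i:\mathbb R\to\mathbb R$ is convex, nonnegative and nonconstant. The penalty $\rho:\mathbb R^d\to\mathbb R$ is $\lambda$-strongly convex with $\lambda>0$. The factor $1/n$ in [1] is absorbed by rescaling $\rho$.

*Ridge regression*, the *SVM* and *logistic regression* use $\rho(w)=\frac\lambda2\|w\|^2$ and, respectively,

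$$\ell_i(t)=\tfrac12(y_i-t)^2,\qquad [1-y_it]_+,\qquad \log(1+\exp(-y_it)).$$

Let $\mathcal M\subseteq[n]\times[d]$ be the set of missing positions, and let $X^\circ$ be the observed matrix with zeros there. A *completion* assigns an allowed value to each missing entry. Define

$$\mathcal W^*=\{w(X): X\text{ is a completion}\},\qquad \underline f(x)=\inf_{w\in\mathcal W^*}w^\top x,\qquad \overline f(x)=\sup_{w\in\mathcal W^*}w^\top x .$$

We call $[\underline f(x),\overline f(x)]$ the *exact interval*. A monotone link function can be applied afterwards.

Let $\mathcal I$ and $\mathcal J$ be the sets of incomplete rows and columns. The *missingness graph*, or *pattern*, is the bipartite graph on $\mathcal I$ and $\mathcal J$ with edge set $\mathcal M$. Its connected components have vertex sets $\mathcal I_k\cup\mathcal J_k$ for $k\in[c]$. A *matching* is a pattern with at most one missing entry in each row and column.

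The problem EXACT takes rational data, intervals, $\lambda$, a test input $x$ and a threshold $\theta$, of total bit length $N$. It asks whether $\overline f(x)\ge\theta$. By bisection and the substitution $x\mapsto-x$, an algorithm for EXACT gives both endpoints to any number of digits.

A bounding method is *$K$-tight* if its output always contains the exact interval and is at most $K$ times as long.

### 2.2 Technical Preliminaries

The dual objective is

$$D_X(\alpha)=-\sum_i\ell_i^*(-\alpha_i)-\rho^*(X^\top\alpha),$$

and $D_X(\alpha)\le\min_wP_X(w)$. We have $w=w(X)$ if and only if some $\alpha$ satisfies

$$-\alpha_i\in\partial\ell_i((Xw)_i)\quad(i\in[n]),\qquad X^\top\alpha\in\partial\rho(w).\tag{1}$$

The function $\rho^*$ is finite and continuous. Since $\ell_i$ is not affine, the domain of $\ell_i^*$ is an interval with more than one point, and $\ell_i^*$ is continuous on it [19].

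Besides the NP-hardness of SAT, MAX-CUT and PARTITION, we use two results.

**Fact 1** (Grigoriev and Pasechnik [20]). Whether $k$ rational equations of degree at most two and total bit length $N$ have a common real solution can be decided in time $N^{O(k)}$. The number of variables is unrestricted.

**Fact 2** (Schaefer [21]). It is $\exists\mathbb R$-complete to decide whether the vertices of a given graph can be mapped to the plane, not necessarily injectively, so that every edge has length one.

## 3 Proposed Method

In this section, we present the positive results. All proofs are in Appendix A. As in [1], step 1 describes a set of models and step 2 turns it into a prediction interval.

### 3.1 Step 1

The missing entries affect (1) only through the changes $p$ and $q$ that they cause in $Xw$ and $X^\top\alpha$. The next theorem shows that these changes obey just one constraint per component.

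**Theorem 1.** *Suppose that all missing entries are free. Let $\mathcal W$ be the set of $w$ for which there exist $\alpha\in\mathbb R^n$, $p\in\mathbb R^n$ supported on $\mathcal I$, and $q\in\mathbb R^d$ supported on $\mathcal J$, such that*

$$-\alpha_i\in\partial\ell_i((X^\circ w+p)_i)\quad(i\in[n]),\qquad X^{\circ\top}\alpha+q\in\partial\rho(w),\tag{2}$$

$$\sum_{i\in\mathcal I_k}\alpha_ip_i=\sum_{j\in\mathcal J_k}w_jq_j\quad(k\in[c]).\tag{3}$$

*Then $\mathcal W^*\subseteq\mathcal W\subseteq\operatorname{cl}\mathcal W^*$.*

We call (3) the *balance equations*. For the second inclusion, we construct completions by routing a flow along a spanning forest. The duality-gap sphere of [1] then shows that their models approach the desired point.

### 3.2 Step 2

For ridge regression, the sum of the balance equations defines a sphere in the space of pairs $(w,\alpha)$. The two deletion fits turn out to be antipodal points on it. This leads to the following algorithm.

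> **Algorithm 1**
>
> 1. Delete the incomplete rows to obtain $X_{\mathrm R}$. Compute the ridge solution $w_{\mathrm R}$.
> 2. Starting again from the full data, set the incomplete columns to zero to obtain $X_{\mathrm C}$. Compute the ridge solution $w_{\mathrm C}$, which vanishes on $\mathcal J$.
> 3. Let $S_{\mathrm R}$ and $S_{\mathrm C}$ be the values of $\|\text{residual}\|^2+\lambda\|w\|^2$ for the two fits.
> 4. Let $\Sigma_{\mathrm R}=(X_{\mathrm R}^\top X_{\mathrm R}+\lambda I)^{-1}$. Let $\Sigma_{\mathrm C}$ be $(X_{\mathrm C}^\top X_{\mathrm C}+\lambda I)^{-1}$ with its rows and columns in $\mathcal J$ set to zero.
> 5. For a test input $x$, return the interval with endpoints
> $$\frac{(w_{\mathrm R}+w_{\mathrm C})^\top x}{2}\pm\frac12\sqrt{(S_{\mathrm C}-S_{\mathrm R})\;x^\top(\Sigma_{\mathrm R}-\Sigma_{\mathrm C})x}.\tag{4}$$

**Theorem 2.** *For ridge regression, (4) contains the exact interval for every pattern and every choice of intervals. If all missing entries are free and the pattern is connected, (4) equals the exact interval for every $x$.*

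The cost is $O(nd^2+d^3)$ once and $O(d^2)$ per test input.

In the connected case, Theorem 2 says that the closed convex hull of $\mathcal W^*$ is the ellipsoid

$$\Big\{\tfrac12(w_{\mathrm R}+w_{\mathrm C})+\tfrac12\sqrt{S_{\mathrm C}-S_{\mathrm R}}\,(\Sigma_{\mathrm R}-\Sigma_{\mathrm C})^{1/2}u:\ \|u\|\le1\Big\}.$$

A pooled MI estimate is an average of points of $\mathcal W^*$. The ellipsoid is therefore the closure of the set of MI estimates over all imputation models. It does not depend on the observed entries in $\mathcal I\times\mathcal J$: a spanning tree of free entries causes as much uncertainty as losing that entire block.

Random patterns in tall datasets are usually connected. If entries are missing independently with probability $b$, then every column shares a row of missing entries with the first column with probability at least $1-d(1-b^2)^n$.

**Example.** Take $d=1$, $\lambda=1$, and the input–label pairs $(1,1)$ and $(e,0)$, with $e$ missing. Then $w=1/(2+e^2)$, and (4) returns $[0,1/2]$ at $x=1$. For $e\in[-r,r]$, IPUB with midpoint imputation returns $1/2\pm r/2$.

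**Remark 1.** Interval (4) always contains both deletion predictions. It is narrow when the two fits have similar losses and leverages. If every column is incomplete, then $w_{\mathrm C}=0$, so (4) cannot certify a sign with a positive margin.

**Remark 2.** Exactness can be tested for bounded entries. If (4) has positive length, each endpoint corresponds to a unique point $(w,\alpha)$ of the sphere. The endpoint is exact if and only if some completion satisfies $Xw=y-\alpha$ and $X^\top\alpha=\lambda w$. This is a linear feasibility problem in $X$.

**Remark 3.** Theorem 2 extends to $\lambda=0$ when $X_{\mathrm R}^\top X_{\mathrm R}\succeq\sigma I$ for some $\sigma>0$. Every completion then has $\|w_0\|\le\|y\|/\sqrt\sigma$ and $\|w_\lambda-w_0\|\le\lambda\|w_0\|/\sigma$, where $w_\lambda$ is its solution with parameter $\lambda$. The limit $\lambda\to0$ is thus uniform over completions.

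Several components, together with a few bounded entries, can still be handled exactly.

**Theorem 3.** *For ridge regression, EXACT belongs to $\exists\mathbb R$. If the free entries form a graph with $c$ components and there are $r$ bounded entries, it can be solved in time $N^{O(c+r+1)}$.*

Note that $c$ is at most the number of incomplete features. It is also at most the number of distinct sets of free positions among the rows.

## 4 Limits of Exact Computation

We now show that the restrictions in Section 3 are necessary. The first result concerns the number of components.

**Theorem 4.** *Consider ridge regression with $\lambda=1$ and a matching pattern. The following hold both when all entries are free and when all are bounded.*

*(i) EXACT is $\exists\mathbb R$-complete.*

*(ii) For each fixed $a\in(0,1)$, no polynomial-time method is $2^{d^a}$-tight unless $\mathrm P=\mathrm{NP}$.*

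For (i), each missing entry acts as the angle of a bar in a planar linkage. A weighted sum of the balance equations expresses the prediction as a constant minus a sum of squares, which vanishes exactly when the linkage closes. It follows that EXACT has no polynomial-time reduction to mixed-integer linear programming unless $\mathrm{NP}=\exists\mathbb R$.

The second result concerns the loss.

**Theorem 5.** *Consider the SVM or logistic regression with $\lambda=1$ and a single missing entry, either free or bounded. EXACT is NP-hard, and so is deciding whether the predicted label depends on the missing entry. No polynomial-time method is $2^d$-tight unless $\mathrm P=\mathrm{NP}$.*

Theorems 4(ii) and 5 use numbers of polynomial bit length but exponentially different magnitudes. They do not rule out additive approximation for well-scaled data.

A class of patterns is *hereditary* if it is closed under permuting rows, permuting columns, and deleting rows or columns, with isolated vertices discarded. Examples are the monotone patterns and the patterns with at most $k$ incomplete features.

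**Theorem 6.** *Let $\mathcal C$ be a hereditary class containing a nonempty pattern, and restrict the inputs to patterns in $\mathcal C$.*

1. *For ridge regression with free entries, EXACT is solvable in polynomial time if the number of components is bounded on $\mathcal C$. Otherwise both conclusions of Theorem 4 hold.*
2. *For ridge regression with bounded entries, EXACT is solvable in polynomial time if the number of missing entries is bounded on $\mathcal C$. Otherwise it is NP-hard.*
3. *For the SVM and logistic regression, all conclusions of Theorem 5 hold.*

## 5 Conclusion

We determined when the exact prediction interval can be computed for ridge regression, the SVM and logistic regression with missing inputs. For least squares with free entries and a connected pattern, it is given by two deletion fits, and the same formula is a valid bound for every pattern and every choice of intervals. Unless $\mathrm P=\mathrm{NP}$, the tractable hereditary classes are exactly those in Table 1. For general inputs, the absence of a tightness guarantee in efficient methods such as IPUB is unavoidable.

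## Appendix A: Proofs

We begin with two lemmas. The first is the sphere bound used in [1].

**Lemma 1.** *For all $X,w,\alpha$, we have $\|w(X)-w\|^2\le\frac2\lambda\,(P_X(w)-D_X(\alpha))$.*

*Proof.* Strong convexity gives $\frac\lambda2\|w(X)-w\|^2\le P_X(w)-\min P_X$. Apply weak duality. ∎

**Lemma 2.** *Let $p$ and $q$ be supported on $\mathcal I$ and $\mathcal J$, and suppose that (3) holds. If $\alpha_i\ne0$ on $\mathcal I$ and $w_j\neq0$ on $\mathcal J$, then some matrix $E$ supported on $\mathcal M$ satisfies $Ew=p$ and $E^\top\alpha=q$.*

*Proof.* Give row $i$ the demand $\alpha_ip_i$ and column $j$ the demand $w_jq_j$. By (3), the total row demand equals the total column demand in each component.

Choose a spanning tree of the component. Take a leaf, assign its demand to its edge as a value $F_{ij}$, subtract this value from the demand of its neighbor, and remove the leaf. This preserves equality of the two totals, so the last vertex has demand zero.

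Set $F_{ij}=0$ elsewhere. The row and column sums of $F$ are the original demands. Hence $E_{ij}=F_{ij}/(\alpha_iw_j)$ on $\mathcal M$ has the required properties. ∎

### Proof of Theorem 1

For a completion $X=X^\circ+E$, take $(w,\alpha)$ from (1) and set $p=Ew$ and $q=E^\top\alpha$. Then (2) holds. Both sides of (3) equal $\sum_{i\in\mathcal I_k,j\in\mathcal J_k}\alpha_iE_{ij}w_j$. Thus $\mathcal W^*\subseteq\mathcal W$.

Conversely, let $(w,\alpha,p,q)$ satisfy (2) and (3). Call $\alpha$ *admissible* if every $\ell_i^*(-\alpha_i)$ is finite. The function

$$\Gamma(w,\alpha,p,q)=\sum_i\big[\ell_i((X^\circ w+p)_i)+\ell_i^*(-\alpha_i)\big]+\rho(w)+\rho^*(X^{\circ\top}\alpha+q)$$

is continuous on tuples with admissible $\alpha$. By (2), the Fenchel–Young inequalities are equalities at our tuple. So $\alpha$ is admissible and

$$\Gamma=-\alpha^\top(X^\circ w+p)+w^\top(X^{\circ\top}\alpha+q)=w^\top q-\alpha^\top p=0 .$$

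We claim that there are admissible tuples arbitrarily close to ours that satisfy the hypotheses of Lemma 2. The components involve disjoint coordinates, so we treat each separately. Put $\xi=(w_{\mathcal J_k},\alpha_{\mathcal I_k})$ and $\pi=(-q_{\mathcal J_k},p_{\mathcal I_k})$. Equation (3) reads $\xi^\top\pi=0$.

If $\xi=0$, we first move it to an arbitrarily small nonzero admissible vector orthogonal to $\pi$. When $q_{\mathcal J_k}=0$, move only $w_{\mathcal J_k}$. Otherwise choose a small nonzero admissible $\alpha_{\mathcal I_k}$ and set

$$w_{\mathcal J_k}=\frac{\alpha_{\mathcal I_k}^\top p_{\mathcal I_k}}{\|q_{\mathcal J_k}\|^2}\,q_{\mathcal J_k}.$$

Now suppose $\xi\neq0$. Perturb it so that no coordinate vanishes. Admissibility can be kept because the domains are nondegenerate intervals. Replace $\pi$ by its projection onto the new $\xi^\perp$. This projection is continuous at nonzero $\xi$, which proves the claim.

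For such a tuple $(w',\alpha',p',q')$, Lemma 2 gives a completion $X=X^\circ+E$ with $P_X(w')-D_X(\alpha')=\Gamma(w',\alpha',p',q')$. As the tuple approaches the original one, this gap tends to zero. Lemma 1 then gives $w(X)\to w$. ∎

### Proof of Theorem 2

Enlarging the intervals enlarges $\mathcal W^*$, so we may assume that all entries are free. For ridge regression, (2) reads

$$p=y-\alpha-X^\circ w,\qquad q=\lambda w-X^{\circ\top}\alpha.\tag{5}$$

The support conditions say that $z=(w,\alpha)$ lies in the affine space

$$\mathcal A=\{z:\ \alpha_i=y_i-x_{i\cdot}^\top w\ \ (i\notin\mathcal I),\quad \lambda w_j=x_{\cdot j}^\top\alpha\ \ (j\notin\mathcal J)\}.$$

Use the inner product $\langle z,z'\rangle=\lambda w^\top w'+\alpha^\top\alpha'$. By (5), the sum of the balance equations is

$$\langle z,z\rangle=y^\top\alpha.\tag{6}$$

Hence $\mathcal W$ is contained in the projection of $\{z\in\mathcal A:(6)\}$ to the $w$ coordinates, with equality if $c=1$.

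*The sphere.* Let $\alpha_{\mathrm R}$ be the residual of the row-deletion fit, extended by zero on $\mathcal I$. Let $\alpha_{\mathrm C}=y-X^\circ w_{\mathrm C}$. The normal equations show that $z_{\mathrm R}=(w_{\mathrm R},\alpha_{\mathrm R})$ and $z_{\mathrm C}=(w_{\mathrm C},\alpha_{\mathrm C})$ lie in $\mathcal A$, and that $\lambda w_{\mathrm R}=X^{\circ\top}\alpha_{\mathrm R}$.

Since $\alpha_{\mathrm R}$ vanishes on $\mathcal I$ and $w_{\mathrm C}$ vanishes on $\mathcal J$, every $z\in\mathcal A$ satisfies

$$\langle z,z_{\mathrm R}\rangle=\alpha_{\mathrm R}^\top(X^\circ w+\alpha)=y^\top\alpha_{\mathrm R},\qquad \langle z,z_{\mathrm C}\rangle=\alpha^\top(X^\circ w_{\mathrm C}+\alpha_{\mathrm C})=y^\top\alpha .$$

The first expression is constant on $\mathcal A$, so it equals $\langle z_{\mathrm R},z_{\mathrm R}\rangle=S_{\mathrm R}$. Also $\langle z_{\mathrm C},z_{\mathrm C}\rangle=S_{\mathrm C}$. Therefore

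$$\langle z-z_{\mathrm R},z-z_{\mathrm C}\rangle=\langle z,z\rangle-y^\top\alpha,\qquad \langle z_{\mathrm C}-z_{\mathrm R},z_{\mathrm C}-z_{\mathrm R}\rangle=S_{\mathrm C}-S_{\mathrm R}.$$

Thus (6) defines the sphere in $\mathcal A$ with center $(z_{\mathrm R}+z_{\mathrm C})/2$ and radius $\frac12\sqrt{S_{\mathrm C}-S_{\mathrm R}}$.

*Its projection.* It remains to find the norm of the functional $(u,\beta)\mapsto x^\top u$ on the direction space of $\mathcal A$. Let

$$\mathcal T=\{(u,\beta):\beta_i=-x_{i\cdot}^\top u\ \ (i\notin\mathcal I)\},\qquad \mathcal T'=\{(u,-X^\circ u):u_{\mathcal J}=0\}\subseteq\mathcal T .$$

We have $\langle(u,\beta),(u',-X^\circ u')\rangle=u'^\top(\lambda u-X^{\circ\top}\beta)$. So the direction space is the orthogonal complement of $\mathcal T'$ in $\mathcal T$.

A vector in $\mathcal T$ has squared length $u^\top\Sigma_{\mathrm R}^{-1}u+\|\beta_{\mathcal I}\|^2$, so the functional has squared norm $x^\top\Sigma_{\mathrm R}x$ on $\mathcal T$. A vector in $\mathcal T'$ has squared length $u^\top(X_{\mathrm C}^\top X_{\mathrm C}+\lambda I)u$, so the squared norm on $\mathcal T'$ is $x^\top\Sigma_{\mathrm C}x$. By Pythagoras, the required squared norm is $x^\top(\Sigma_{\mathrm R}-\Sigma_{\mathrm C})x$.

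The extrema of $w^\top x$ on the sphere are therefore given by (4), and Theorem 1 completes the proof. ∎

### Proof of Theorem 3

Treat the bounded entries as variables $e_k\in[\underline e_k,\overline e_k]$, $k\in[r]$, inside $X^\circ$. Consider all $(w,\alpha,p,q,e)$ that satisfy (3), (5) and the support conditions for the graph of free entries.

This set is closed. It is bounded, because (6) bounds $(w,\alpha)$ and then (5) bounds $(p,q)$. By Theorem 1, applied for each $e$, its projection lies between $\mathcal W^*$ and $\operatorname{cl}\mathcal W^*$. Being compact, the projection equals $\operatorname{cl}\mathcal W^*$.

Encode the intervals by $(e_k-\underline e_k)(\overline e_k-e_k)=s_k^2$, and add $w^\top x-\theta=s_0^2$. The resulting system is solvable if and only if $\overline f(x)\ge\theta$. This proves membership in $\exists\mathbb R$.

All equations have degree at most two, and at most $2r$ of those in (5) involve $e$. Replace all linear equations by the single equation stating that their squared residuals sum to zero. At most $c+3r+2$ equations remain, and Fact 1 applies. ∎

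### Proof of Theorem 4(i)

Membership follows from Theorem 3. For hardness, take a graph with $m\geq1$ edges as in Fact 2 and orient the edges. Let $\mathcal N\subseteq\mathbb R^m$ be the space of edge differences of real functions on the vertices. The graph is realizable if and only if

$$\text{there exist } s,t\in\mathcal N\text{ with }s_k^2+t_k^2=1\text{ for all }k\in[m].\tag{7}$$

Let $\Pi$ be the orthogonal projector onto $\mathcal N$. It is rational and computable in polynomial time. Define the $2m\times2m$ matrices

$$G=\begin{pmatrix}6&-4\\-4&3\end{pmatrix}\otimes\Pi+I_2\otimes(I-\Pi),\qquad D=\begin{pmatrix}I&0\\0&2I\end{pmatrix},\qquad \Lambda=\begin{pmatrix}2I&0\\0&-I\end{pmatrix},$$

and put $b=(G+\Lambda)\mathbf 1$. The eigenvalues of $G$ belong to $\{1,(9\pm\sqrt{73})/2\}\subset(1/9,9)$. Moreover,

$$Q:=\frac{DG+GD}2=\begin{pmatrix}6&-6\\-6&6\end{pmatrix}\otimes\Pi+\begin{pmatrix}1&0\\0&2\end{pmatrix}\otimes(I-\Pi)\succeq0 .$$

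Its kernel is $\{(s,s):s\in\mathcal N\}$, and $G$ agrees with $\Lambda$ on this kernel.

*The dataset.* Both $9G-I$ and $9G^{-1}-I$ have the form $C_1\otimes\Pi+C_2\otimes(I-\Pi)$, with fixed rational positive definite $2\times2$ matrices $C_1,C_2$. Each $C_i$ is a Gram matrix of rational vectors, by an $LDL^\top$ factorization and the four-square theorem. Since $\Pi$ and $I-\Pi$ are orthogonal projectors, we obtain rational matrices $A,B$ with

$$A^\top A=9G-I,\qquad BB^\top=9G^{-1}-I .$$

For $E=\operatorname{diag}(e_1,\dots,e_{2m})$, set

$$X=\begin{pmatrix}9E&B\\A&0\end{pmatrix},\qquad y=\begin{pmatrix}0\\9A(A^\top A)^{-1}b\end{pmatrix}.$$

The missing entries are the diagonal of $9E$. They are either free or restricted to $[-9m,9m]$.

Write $w=(v,u)$ with $v\in\mathbb R^{2m}$. We have

$$\min_u\big(\|9Ev+Bu\|^2+\|u\|^2\big)=81\,v^\top E(I+BB^\top)^{-1}Ev=9\,v^\top EGEv .$$

The remaining terms of $2P_X$ are $9v^\top Gv-18b^\top v$ plus a constant. Hence the trained $v$ is the unique solution of

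$$Gv-b+EGp=0,\qquad p=Ev.\tag{8}$$

*The prediction.* Multiplying coordinate $k$ of (8) by $v_k$ gives

$$v_k(Gv-b)_k+p_k(Gp)_k=0\qquad(k\in[2m]).\tag{9}$$

Summing with weights $D_{kk}$ gives $v^\top Qv+p^\top Qp=b^\top Dv$. For $x=(2Q\mathbf 1-Db,\,0)$ and $\theta=\mathbf 1^\top Q\mathbf 1$, this becomes

$$\theta-w^\top x=(v-\mathbf 1)^\top Q(v-\mathbf 1)+p^\top Qp\ \ge0.\tag{10}$$

Whenever $v-\mathbf 1$ and $p$ lie in $\ker Q$, we also have

$$Gv-b=\Lambda(v-2\cdot\mathbf 1),\qquad Gp=\Lambda p.\tag{11}$$

*From the threshold to a realization.* Suppose $\overline f(x)\ge\theta$. The pairs $(v,p)$ are bounded, since summing (9) gives $v^\top Gv+p^\top Gp=b^\top v$. So some limit point satisfies (9) and makes (10) zero. At this point, $v-\mathbf 1=(s,s)$ and $p=(t,t)$ with $s,t\in\mathcal N$. Substituting (11) into (9) gives $s_k^2-1+t_k^2=0$, which is (7).

*From a realization to the threshold.* The $m$ edge directions of a realization avoid an open arc of length $2\pi/m$. After a rotation, their angles therefore satisfy $|\varphi_k|\le\pi-\pi/m$. In both copies of edge $k$, set

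$$e_k=\tan(\varphi_k/2),\qquad v_k=1+\cos\varphi_k,\qquad p_k=e_kv_k=\sin\varphi_k .$$

Then $|e_k|\le\cot(\pi/(2m))\le m$, and $v-\mathbf 1,\,p\in\ker Q$. By (11), coordinate $k$ of (8) is

$$\Lambda_{kk}\big(\cos\varphi_k-1+\tan(\varphi_k/2)\sin\varphi_k\big)=0 .$$

So $v$ is the trained vector, and (10) gives $w^\top x=\theta$. ∎

### Proof of Theorem 4(ii)

Take a graph with $\nu$ vertices, $m\ge1$ edges and maximum cut $\mu\ge 1$. Let $A$ be the $2m\times\nu$ matrix that stacks its signed incidence matrix and the negative of that matrix. Then $A\mathbf 1=0$.

If $\sigma$ is the indicator of a vertex set, $A\sigma$ has one $+1$ and one $-1$ for each cut edge. By bilinearity, $\sigma'^\top A\sigma$ has maximum $\mu$ and minimum $-\mu$ over vectors with entries in $[0,1]$.

*The dataset.* For an integer $k$, divide $d=k(\nu+2m)$ coordinates into $2k$ layers of sizes $\nu,2m,\dots,\nu,2m$. Let $T$ map each layer to the next, by $A$ from odd layers and by an all-ones block from even layers. It maps the last layer to zero. Let $b$ and $x$ be the indicators of the first and last layers. With $\eta=(3d)^{-2k-1}$ and $E=\operatorname{diag}(e)$, set

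$$X=\begin{pmatrix}E\\I-\eta T\end{pmatrix},\qquad y=\begin{pmatrix}0\\b\end{pmatrix}.$$

Each $e_j$ is either free or restricted to $[-5d,5d]$.

*The prediction.* Put $S=(2I+E^2)^{-1}$ and $C=T+T^\top-\eta T^\top T$. Then $\|S\|\le1/2$ and $\|C\|\le3d$. Since $T^\top b=0$,

$$w^\top x=x^\top(S^{-1}-\eta C)^{-1}b=\sum_{r\ge0}\eta^r\,x^\top S(CS)^rb .$$

The matrix $C$ links only equal or adjacent layers. So the terms with $r<2k-1$ vanish, and the term with $r=2k-1$ uses only $T$. The later terms sum in absolute value to at most $d(3d\eta)^{2k}4^{-k}$. Let $\sigma_l$ collect the values $2/(2+e_j^2)$ in layer $l$. We obtain

$$\Big|\,4^k\eta^{1-2k}\,w^\top x-\prod_{l\in[k]}\sigma_{2l}^\top A\sigma_{2l-1}\Big|\le\frac13 .$$

*The gap.* The product has absolute value at most $\mu^k$, and it is zero at $e=0$. Now take optimal $0/1$ vectors, and use $e_j=0$ for their ones and $e_j=5d$ for their zeros. Since $A$ has $4m$ nonzero entries, each factor is at least $\mu-8m/(25d^2)\ge\mu-1/(6k)$. The product is then at least $5\mu^k/6$.

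After scaling by $4^k\eta^{1-2k}$, the exact interval thus has length between $\mu^k/6$ and $3\mu^k$. If a $K$-tight method returns scaled length $\omega$, then

$$\mu\le(6\omega)^{1/k}\le\mu\,(18K)^{1/k}.$$

For $K=2^{d^a}$, a value of $k$ polynomial in $\nu+m$ makes $(18K)^{1/k}<1+1/m$. Since $\mu\le m$ is an integer, this determines $\mu$. ∎

### Proof of Theorem 5

*A circuit with two inputs.* Take a SAT formula in $\nu$ variables, and add the clause consisting of the first variable and its negation. For $(z_1,z_2)\in\mathbb R^2$, define

$$t_1=z_2,\qquad t_{i+1}=6z_1-3|t_i|,\qquad F(z_1,z_2)=\Big[\min_{\text{clauses}}\ \max_{\text{literals}}\ (\pm t_i)\Big]_+ ,$$

where each literal of variable $i$ contributes $t_i$ with its sign. The function $F$ is positively homogeneous, and $F(1,0)=0$ because of the added clause.

If $F>0$ anywhere, the signs of the $t_i$ satisfy the formula. So $F\equiv0$ for an unsatisfiable formula.

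The map $t\mapsto6-3|t|$ sends each of $[1,3]$ and $[-3,-1]$ onto $[-3,3]$. Choosing preimages backwards, we can realize any sign pattern with $z_1=1$ and all $|t_i|\in[1,3]$. So a satisfiable formula has $F(1,e)\ge1$ for some $e\in[-3,3]$.

Absolute values, maxima and minima can be written using $[\cdot]_+$. Hence $F$ is the last value $z_d$ of a polynomial-size circuit

$$z_k=[a_k^\top z]_+\qquad(3\le k\le d),$$

where $a_k$ is an integer vector supported on $[k-1]$. Choose an integer $A\ge2$, of polynomial bit length, with $\|a_k\|_1\le A-1$ for all $k$.

*The dataset.* Give every instance the label $+1$, and let $\phi$ be the hinge or logistic loss. Both losses are nonnegative and nonincreasing. They satisfy $\phi(0)\le1$ and $\phi(t)\ge-t$, as well as

$$-\phi'(t)>\tfrac14\quad(t<1),\qquad |\phi'(t)|\le t^{-2}\quad(t>1).$$

Put $\eta=(2A)^{-4d}$ and $B=\eta^{-2d-3}$. Use the coordinates $w_1=z_1$, $w_2=z_2$ and $w_k=\eta^kz_k$ for $k\ge3$.

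The first training row is $(1,e,0,\dots,0)$, with $e$ missing and either free or in $[-3,3]$. For each $k\ge3$, add the row whose inner product with $w$ is $B\sigma_k$, where $\sigma_k=z_k-a_k^\top z$. All entries have polynomial bit length. The objective is

$$g(z_1,z_2)+\sum_{k\ge3}\Big[\tfrac12\eta^{2k}z_k^2+\phi(B\sigma_k)\Big],\qquad g(z_1,z_2)=\phi(z_1+ez_2)+\tfrac12(z_1^2+z_2^2).$$

The minimizer of $g$ is $\zeta=s\,(1,e)$ with $-s\in\partial\phi(s(1+e^2))$, so $s\geq0$. Since $g(\zeta)\le1$, we have $\|\zeta\|\le2$. If $|e|\le3$, then $s\ge1/10$, because otherwise $s(1+e^2)<1$ would force $s>1/4$.

*Training evaluates the circuit.* Fix any real $e$. Let $z$ minimize the full objective, and let $z^*$ be the exact circuit evaluation on input $\zeta$. We claim that

$$\|z-z^*\|_\infty\le\delta:=2^{-4d}.\tag{12}$$

Optimality gives numbers $\gamma_k\ge0$ with $-\eta^{2k}\gamma_k\in B\,\partial\phi(B\sigma_k)$ such that

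$$z_k=\gamma_k-\sum_{l>k}a_{lk}\eta^{2(l-k)}\gamma_l\quad(k\ge3),\qquad -\sum_{l\ge3}\eta^{2l}\gamma_l\,(a_{l1},a_{l2})\in\partial g(z_1,z_2).$$

Since $dA\eta\le1/2$, each of these sums has norm at most $\frac\eta2\|\gamma\|_\infty$. It follows that $\|\gamma\|_\infty\le2\|z\|_\infty$. Using the 1-strong convexity of $g$, we get

$$|z_k-\gamma_k|\le\eta\|z\|_\infty,\qquad \|(z_1,z_2)-\zeta\|\le\eta\|z\|_\infty.\tag{13}$$

The objective at zero is at most $d$. So $\phi(B\sigma_k)\le d$, and $\sigma_k\ge-d/B\ge-\eta$. If $\sigma_k>\eta$, then $\gamma_k\le\eta^{-2d}B(B\eta)^{-2}=\eta$. In all cases, $|\min\{\sigma_k,\gamma_k\}|\le\eta$.

Since $\min\{\sigma_k,z_k\}=z_k-[a_k^\top z]_+$, (13) gives

$$\big|z_k-[a_k^\top z]_+\big|\le\tau:=\eta(1+\|z\|_\infty).$$

Thus every input and gate has local error at most $\tau$. Induction along the circuit gives $\|z-z^*\|_\infty\le A^d\tau$ and $\|z^*\|_\infty\le2A^d$. Because $A^d\eta\le1/2$, these imply $1+\|z\|_\infty\le6A^d$. Hence $\|z-z^*\|_\infty\le6A^{2d}\eta\le\delta$, which proves (12).

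*The gap.* Choose $x=(0,\dots,0,\eta^{-d})$. Then $w^\top x=z_d$ is within $\delta$ of $sF(1,e)$.

If the formula is unsatisfiable, the exact interval lies in $[-\delta,\delta]$. If it is satisfiable, the exact interval contains $[\delta,\,1/10-\delta]$. EXACT with $\theta=1/20$ distinguishes the two cases. So does any $2^d$-tight method, since $2^{d+1}\delta<1/10-2\delta$.

For the statement about labels, add one feature and one training row equal to its unit vector. This problem decouples from the rest, and the new weight lies in $[1/4,1]$. Give $x$ the coordinate $-1/20$ there. The score is negative at $e=0$. It is negative for all $e$ if the formula is unsatisfiable, and positive for some $e\in[-3,3]$ otherwise. ∎

The classification needs one more lemma.

**Lemma 3.** *For ridge regression with bounded entries, EXACT is NP-hard when all missing entries lie in one column, and also when they all lie in one row.*

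*Proof.* Let $a\in\mathbb Z^m$ be a PARTITION instance, let $e\in[-1,1]^m$ be missing, and take $\lambda=1$. Put

$$Z=\begin{pmatrix}1&0\\e&a\end{pmatrix}\in\mathbb R^{(m+1)\times2}.$$

Use $X=Z$ or $X=Z^\top$, with $y$ the first unit vector. In the first case $w=(I+Z^\top Z)^{-1}Z^\top y$, and in the second $w=Z(I+Z^\top Z)^{-1}y$. In both,

$$w_1=\big[(I+Z^\top Z)^{-1}\big]_{11}=\Big(2+\|e\|^2-\frac{(a^\top e)^2}{1+\|a\|^2}\Big)^{-1}\ge\frac1{m+2}.$$

Equality holds exactly when $e\in\{\pm1\}^m$ and $a^\top e=0$. Take $x=(-1,0,\dots,0)$ and $\theta=-1/(m+2)$. The supremum is attained by compactness, so EXACT decides the instance. ∎

### Proof of Theorem 6

Both polynomial-time statements follow from Theorem 3.

For part 1, choosing one edge from each of $c$ components gives an induced matching of size $c$. If the number of components is unbounded, $\mathcal C$ therefore contains every matching, and Theorem 4 applies.

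For part 2, suppose that the number of edges is unbounded. If the degrees are unbounded, they are unbounded on the row side or on the column side. A vertex and its neighbors induce a star, so $\mathcal C$ contains all single-row patterns or all single-column patterns. Lemma 3 then applies.

If all degrees are at most $\Delta$, repeatedly choose an edge and delete its endpoints and their neighbors. Each step removes at most $2\Delta^2$ edges, and the chosen edges form an induced matching. Hence $\mathcal C$ contains every matching, and Theorem 4 applies.

For part 3, $\mathcal C$ contains the pattern with one edge, so Theorem 5 applies. ∎
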